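# A robust POMDP with a Blackwell optimal policy but no computable near-optimal policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust partially observable Markov decision processes (RPOMDPs) combine a hidden state with adversarial transition probabilities. With either feature alone, the optimal average reward can be approached by finite-state controllers. For RPOMDPs, van Duijl recently proved that average optimal policies exist within mixed controllers of bounded memory, and asked for results that do not restrict the agent.

We show that such results cannot in general provide a policy that a computer can run. For every rational $\varepsilon\in(0,1/2)$ we construct a finite RPOMDP with rational data, rewards in $\{0,1\}$, and sa-rectangular interval uncertainty of width at most $\varepsilon$. One deterministic policy is optimal for every discount factor and attains the optimal average reward $1-\varepsilon$. Yet every computable policy, randomised or not, and every finite-state controller has worst-case average reward at most $\varepsilon$. The uncertainty is dynamic, nature observes the state, and the uncertain probabilities are allowed to be zero.

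## 1 Introduction

A Markov decision process (MDP) describes an agent whose actions influence a random system. In a partially observable MDP (POMDP), the agent receives only signals about the state. In a robust MDP (RMDP), an adversary called nature picks the transition probabilities from an uncertainty set. An RPOMDP has both features.

For systems that run indefinitely, two objectives are natural. The first is the long-run average reward. The second is Blackwell optimality [2], which asks for one policy that is optimal for all discount factors near 1. For MDPs, RMDPs and POMDPs, the optimal average reward can be approached by policies with a finite description, as Table 1 shows.

Van Duijl [1] began the study of these objectives for RPOMDPs. He showed that an average optimal policy exists among mixtures of finite-state controllers (FSCs) with a given memory bound. He also gave a conditional Blackwell result for that class. He left open what happens for unrestricted policies, and whether the $\varepsilon$-Blackwell theorem for POMDPs [4] carries over.

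Behind both questions lies a practical one. Suppose that an RPOMDP does have an optimal policy. Can some controller, or at least some program, come close to it?

| Model | Policies that approach the optimal average reward |
|---|---|
| MDPs | Stationary policies [2] |
| RMDPs, compact and sa-rectangular | Stationary policies [3] |
| POMDPs | Deterministic FSCs [5] |
| RPOMDPs, dynamic interval uncertainty | In general neither FSCs nor computable policies (Theorem 5.1) |

Table 1: Policy classes that suffice for average reward.

### Contributions

We answer this question negatively, with a gap arbitrarily close to the whole reward range. Theorem 5.1 gives a finite RPOMDP, with dynamic uncertainty and a nature that observes the state, in which a Blackwell optimal policy earns $1-\varepsilon$ while no computable policy guarantees more than $\varepsilon$. The only goal in this model is to avoid one absorbing state.

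This is a different statement from undecidability. Optimal POMDP values cannot be approximated by an algorithm [9], but each individual POMDP still has near-optimal FSCs. In our model there is no good program to be found.

The main new tool is a way to penalise an exponentially small discrepancy in the agent's messages without ending the game too often when the agent is honest.

### Outline

Section 2 reviews earlier work, and Sections 3 and 4 fix notation and the model. Section 5 states the theorem and gives the construction. Section 6 proves the theorem. Section 7 discusses its limits and Section 8 concludes.

## 2 Related work

For RMDPs, [3] establishes average optimal stationary policies under compactness and sa-rectangularity, and Blackwell optimal ones if the uncertainty set is also definable. For POMDPs, [4] proves the existence of $\varepsilon$-Blackwell optimal policies, and [5] shows that finite memory suffices for near-optimal average reward. FSCs are also a standard policy class in algorithms for RPOMDPs [21].

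RPOMDPs with dynamic uncertainty are closely tied to partially observable stochastic games [6]. Recent papers [7, 8] prove equivalences between the two models and derive the undecidability of threshold problems for safety and average reward.

In stochastic games, finite memory can fail even under full observation, as in the Big Match [10]. There, near-optimal play is still given by an explicit rule [11]. Under partial observation the limit value may not exist [12], and qualitative reachability can require non-elementary memory [13].

Non-computable strategies appear in Rabin's games with infinitely many possible moves [14]. They also appear as exact best responses to computable strategies in repeated games [15]. We know of no earlier finite zero-sum model with a safety or average reward objective in which optimal play exists but every computable strategy is far from optimal.

We borrow several ideas.

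- Our length test is a form of Freivalds' test [16], which Condon and Lipton [17] used to check an untrusted prover.
- Simulating signed matrices by a probabilistic automaton goes back to Turakainen [18].
- Testing equality of words through a squared difference is standard in that area; see [19].
- Nature's way of concealing a secret bit is a non-revealing strategy in the sense of Aumann and Maschler [20].

## 3 Preliminaries

### 3.1 Computability

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions from binary words to $\{0,1\}$. Define $\varphi(0^e1y)=\varphi_e(y)$.

Kleene's recursion theorem [22] states that for every partial computable $\{0,1\}$-valued function $\psi(e,y)$ there is an $e$ with $\varphi_e=\psi(e,\cdot)$.

### 3.2 Probability

We write $\Delta(S)$ for the set of distributions on $S$. We use two standard inequalities.

Doob's inequality states that a martingale $D$ satisfies
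$$\Pr(\sup_t|D_t|\ge L)\le \sup_t\mathbb E D_t^2/L^2.$$

The Azuma–Hoeffding inequality concerns $M$ events, each of conditional probability at most $p$ given the past. The probability that at least $(p+\rho)M$ of them occur is at most $e^{-2M\rho^2}$. The symmetric bound holds for the lower tail.

## 4 The Model

### 4.1 Robust POMDPs

As in [1], an RPOMDP is a tuple $(S,A,\mathcal U,r,Z,O,s_0)$. The sets $S$, $A$ and $Z$ of states, actions and observations are finite. Further, $r$ is the reward function, $O$ the observation function and $s_0$ the initial state.

We consider sa-rectangular interval sets $\mathcal U=\prod_{s,a}\mathcal U_{sa}$. Here $\mathcal U_{sa}\subseteq\Delta(S)$ is given by a closed interval for each successor probability. The *width* of $\mathcal U$ is the largest length of these intervals.

Uncertainty is dynamic and nature observes the state. Thus a nature policy $\theta$ maps each history of states, actions and observations to an element of $\mathcal U$.

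### 4.2 Policies

An agent policy is a map $\pi:(ZA)^*Z\to\Delta(A)$. For a history $h=z_0a_0\dots z_ta_t$, put
$$\pi[h]=\prod_{i\le t}\pi(a_i\mid z_0a_0\dots z_i).$$

**Definition 4.1.** A policy $\pi$ is:

- *computable* if an algorithm approximates $\pi[h]$ to any requested precision;
- *rational* if its action probabilities are rational numbers that an algorithm computes exactly;
- *finite-state* if it is given by an FSC whose initial node, actions and memory updates may be random, with arbitrary real probabilities;
- *effective* if it is computable or finite-state.

Computable policies include all probabilistic Turing machines that almost surely produce each next action. No bound on time or memory is imposed. Finite-state policies include the mixed FSCs of [1].

**Lemma 4.2.** *For every computable $\pi$ and every $\delta>0$ there is a rational policy $\pi'$ such that, under every nature policy, the laws of the play under $\pi$ and $\pi'$ are within $\delta$ in total variation.*

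*Proof.* We may take $\delta$ rational. Follow the uniformly random policy with probability $\delta/2$, and follow $\pi$ otherwise. The resulting policy is computable and gives every history positive weight. Its conditional action probabilities are therefore computable. Round them at time $t$ to a rational distribution within $\delta2^{-t-2}$ in total variation, and couple the plays step by step. □

### 4.3 Reward measures

With $r_t=r(s_t,a_t)$, define
$$R_{\rm avg}(\pi,\theta)=\liminf_{T\to\infty}\mathbb E_{\pi,\theta}\Big[\frac1{T+1}\sum_{t=0}^Tr_t\Big],\qquad R_\gamma(\pi,\theta)=\mathbb E_{\pi,\theta}\Big[\sum_{t\ge0}\gamma^tr_t\Big].$$

A policy is *average optimal* if it maximises $\inf_\theta R_{\rm avg}$, and *discount optimal* if it maximises $\inf_\theta R_\gamma$. It is *Blackwell optimal* if it is discount optimal for all $\gamma$ close to 1. It is *$\delta$-Blackwell optimal* if, for all $\gamma$ close to 1, it maximises $\inf_\theta(1-\gamma)R_\gamma$ up to $\delta$.

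## 5 An RPOMDP that examines the agent

**Theorem 5.1.** *For every rational $\varepsilon\in(0,1/2)$ there is an RPOMDP with rational data and dynamic sa-rectangular interval uncertainty of width at most $\varepsilon$, in which nature observes the state, with the following properties. The reward is 0 in one absorbing state and 1 elsewhere, and:*

*(a) There is a deterministic policy $\pi^*$, computable from the halting problem, that is average optimal and discount optimal for every $\gamma\in(0,1)$. It satisfies $\inf_\theta R_{\rm avg}(\pi^*,\theta)=1-\varepsilon$.*

*(b) For every effective policy $\pi$ there is a nature policy $\theta$ with*
$$R_{\rm avg}(\pi,\theta)=\lim_{\gamma\to1}(1-\gamma)R_\gamma(\pi,\theta)\le\varepsilon .$$

In particular, a Blackwell optimal policy exists, but no effective policy is $\delta$-Blackwell optimal for any $\delta<1-2\varepsilon$.

The RPOMDP repeats a finite-state game that we call the *examination*. This section defines that game.

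### 5.1 A natural first approach

One would like nature to name a word $x$ and ask for a guess of $\varphi(x)$. The agent should then have to write out the computation on $x$, and be penalised if it ends with the opposite answer.

A finite-state test detects an error in a word of length $n$ only with exponentially small probability. If these probabilities are summable over all questions, the agent can afford to be wrong on almost every question. We avoid this by asking a constant fraction of the $2^n$ words of length $n$, with a penalty well above $2^{-n}$ for each.

A second obstacle is more serious. The usual equality test ends the game with a win or a loss, and a discrepancy shifts the odds only slightly. The game then ends long before the penalties accumulate.

We replace these wins and losses by true and false hints about a secret bit. If the agent is honest, the hints cancel on average. Hints of weight $h$ create variance of order $h^2$, so it is enough to end the game at rate about $h^2$. The penalty for a discrepancy is linear in $h$, and so it dominates when $h$ is small.

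### 5.2 Helper lemmas

We first encode computations as words. An *annotated* word carries an extra label from a fixed finite set on each letter.

Fix a one-tape Turing machine for $\varphi$, with one halting state for each output. Let halting configurations repeat forever. Write its run on $x$ as
$$\mathrm{run}(x)=\#C_1\#C_2\#\cdots,$$
over an alphabet $\Gamma$ disjoint from $\{0,1\}$. If the machine halts on $x$, let $t(x)$ be the position of the first halting state in this word.

**Lemma 5.2.** *For $b\in\{0,1\}$ there is a function $f_b$, from pairs of annotated words $x\in\{0,1\}^*$ and $p\in\Gamma^*$ to the nonnegative integers, with these properties.*

*(a) $f_b$ is a fixed entry of a product of integer matrices: one matrix for each annotated letter, determined by that letter, followed by one fixed matrix.*

*(b) If $x$ is nonempty and $\varphi(x)$ is undefined or equal to $b$, then for every $T$ there are a word $p$ of length $T$ and annotations with $f_b=0$.*

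*(c) If $x$ is nonempty, $\varphi(x)=1-b$ and $|p|\ge t(x)$, then $f_b\ge1$ for all annotations.*

*Proof.* The successor of a configuration can be produced from left to right with bounded delay. So there is a deterministic finite-state transducer $\tau$ that writes $\#$ on reading its first letter and maps $x\#C_1\#\cdots\#C_i\#$ to $\#C_1\#\cdots\#C_{i+1}\#$ for all $i\ge0$. For nonempty $x$ and every finite prefix $q$ of $\mathrm{run}(x)$, the word $\tau(xq)$ is a strictly longer prefix of $\mathrm{run}(x)$. By induction on prefixes, $p$ is a prefix of $\tau(xp)$ if and only if it is a prefix of $\mathrm{run}(x)$.

The annotation of a letter says how many of the output letters produced at that step are kept. Call the annotation *valid* if no letter is kept after one has been dropped. Let $o$ be the word of kept letters, and let $\mathrm{num}$ be the injective encoding of words in bijective base $|\Gamma|$. Define
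$$f_b=(\mathrm{num}(o)-\mathrm{num}(p))^2+\mathbf 1\{\text{the annotation is invalid, or }p\text{ contains the halting state for }1-b\}.$$
Properties (b) and (c) follow from the prefix criterion.

For (a), a finite automaton tracks $\tau$ and the indicator. Each letter updates $\mathrm{num}(o)$ and $\mathrm{num}(p)$ by integer affine maps that depend only on the letter and the automaton state. Consider the vector indexed by pairs of an automaton state and a monomial of degree at most two in these two numbers. It holds the values of the monomials at the current state and zeros elsewhere. This vector starts as a unit vector and evolves linearly, and $f_b$ is a linear function of its final value. □

Matrix products are evaluated by *tokens*. A token has an index and a sign, and starts at a given index with sign $+1$. Fix a rational $\lambda>0$ such that all matrices have absolute row sums at most $1/(2\lambda)$.

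To apply a matrix $H$, the token moves from index $i$ to index $j$ with probability $\lambda|H_{ij}|$ and multiplies its sign by the sign of $H_{ij}$. With the remaining probability, which is at least $1/2$, it dies. Its output $\chi$ is its sign if it ends alive at a given final index, and 0 otherwise. After $m$ moves, $\mathbb E\chi$ is $\lambda^m$ times the corresponding entry of the product.

The *proof token* evaluates $f_b$. From now on $\lambda$ denotes its constant, chosen to work for both values of $b$. Thus
$$\mathbb E\chi=\lambda^{|x|+|p|+1}f_b\ge0.\tag{1}$$

The *question token* compares a binary word with the reverse of a second one. For a bit $\sigma$, let $H_\sigma$ be the matrix that maps the row vector $(1,y,y^2)$ to the same vector at $(y+\sigma)/2$. Its inverse replaces $y$ by $2y-\sigma$. All absolute row sums are at most 6, so this token uses the constant $1/12$. It starts at the index of 1, which represents $y=0$, and its final index is that of $y^2$.

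The question token first draws a uniform residue modulo 20. A counter modulo 20 starts at zero. It increases before each bit of the first word and decreases after each bit of the second. The token moves only when the counter equals its residue. It applies $H_\sigma$ in the first word and $H_\sigma^{-1}$ in the second.

**Lemma 5.3.** *The question token satisfies $\mathbb E\chi\ge0$ for all inputs. Suppose that both words have length $n$.*

*(a) If $20\mid n$ and the second word is not the reverse of the first, then $\mathbb E\chi\ge12^{-n/10}/20$.*

*(b) If the second word is the reverse of the first, then $\mathbb E\chi=0$. Moreover, while the first word is being read, the conditional expectation of $\chi$ given the past does not depend on its remaining bits.*

*Proof.* For each residue, the expected output is a power of $1/12$ times the square of the final value of $y$. This proves nonnegativity.

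If the token applies the bits $\sigma_1,\dots,\sigma_m$ and then the inverses for $\sigma'_m,\dots,\sigma'_1$, the final value is $\sum_i(\sigma_i-\sigma'_i)2^{i-1}$. This is an integer, and it vanishes only if all bits agree. That gives (a) and the first claim of (b).

For the second claim, the matrices of the remaining bits cancel against their inverses. The number of remaining moves is fixed by $n$ and the residue. □

### 5.3 The public rules

We use the constants
$$\rho=10^{-6},\qquad \kappa=\rho^2/10,\qquad c=1/128,\qquad \beta_0=(19/20)^6 .$$
They satisfy
$$2\beta_0^2>1,\qquad \beta_0<12^{-1/10},\qquad (1-\beta_0)^2\ge 1/16.\tag{2}$$
Let $\beta_1<\min(\beta_0,\lambda)$ be the sixth power of a positive rational.

The examination proceeds in turns. In each turn the agent picks an action, nature picks one of finitely many options, and chance moves. At the start, chance draws a uniform *secret* $\omega\in\{-1,1\}$, which is hidden from the agent.

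The agent writes *blocks*, one letter per turn, and has an action that ends the block. Actions that make no sense in a turn are read as a fixed default. There are five kinds of block.

- *Rungs* and *delays* consist of blanks.
- A *dictation* consists of blanks, and nature publicly attaches a bit to each.
- A *statement* is an annotated binary word.
- A *certificate* is an annotated word over $\Gamma$.

Play starts at the *menu*, with no question open. The *current rate* is $\beta_0$ when no question is open and $\beta_1$ otherwise. At the menu, nature either stops the examination or starts a *ladder*, which is a sequence of rungs. The first rung has length 1 by rule.

Before a rung, nature may secretly *mark* it, at most once per ladder. After an unmarked rung, nature announces either "next" for another rung or "return" to the menu. A marked rung is followed by the events in Table 2, and then by "return".

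| Mark | Allowed | Events after the rung |
|---|---|---|
| bet | always | "next", then one more rung |
| open | if no question is open | "question", a dictation, and an answer $b\in\{0,1\}$ by the agent; the question is now open |
| prove | if a question is open | "state", a statement, "prove", a certificate, a hint, a delay |
| close | if a question is open | "state", a statement, "close", a hint, a delay; the question is no longer open |

Table 2: The four marks.

Note that the agent cannot distinguish the marks *prove* and *close* until its statement is over.

The examination ends at the first *verdict* $v$. Stopping gives $v=0$, and the hidden tests below may give $v=\pm1$. The agent is then told that the examination is over and makes a guess $g\in\{-1,0,1\}$. Its *score* is
$$Y=v+\omega g.$$
If the examination never ends, we set $Y=2$.

### 5.4 The hidden tests

**Length tests.** Each mark other than *close* starts a length test on $d$ blocks, with a rate $\beta$.

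- A *bet* tests the marked rung, counted with one extra letter, and the next rung. It uses the current rate.
- The mark *open* tests its rung, the dictation, and the statement and delay that eventually close this question. It uses $\beta_0$.
- The mark *prove* tests its rung, the certificate and the delay. It uses $\beta_1$.

With probability $1/2$ the test is positive. It then reads all $d$ blocks and survives each letter with probability $\beta^{2/d}$. For each $i\le d$, with probability $1/(2d)$ it is negative and reads only block $i$, surviving each letter with probability $\beta^2$. If the test is alive after its last block, then with probability $\rho$ its sign becomes the verdict.

For block lengths $\ell_1,\dots,\ell_d$ and $w_i=\beta^{2\ell_i}$, the probabilities of the verdicts $+1$ and $-1$ are
$$p^+=\frac\rho2\Big(\prod_iw_i\Big)^{1/d},\qquad p^-=\frac{\rho}{2d}\sum_iw_i.\tag{3}$$

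**Lemma 5.4.** *If all lengths are equal, then $p^+=p^-=\rho w_1/2$. Otherwise $p^--p^+\ge c\rho\max_iw_i$. In both cases,*
$$p^++p^-\le (p^--p^+)/c+\rho w_1.\tag{4}$$

*Proof.* The equal case is immediate. Otherwise, replace the largest and the smallest $w_i$ by their geometric mean. This preserves the product and lowers the sum by at least $(1-\beta)^2\max_iw_i$. Now apply the AM–GM inequality, $d\le4$ and (2). Finally, $p^++p^-\le\rho\max_iw_i$, which gives (4). □

**Hints and shots.** Each question has a question token, which reads the dictation and the closing statement. Each mark *prove* has a proof token for the stored answer $b$, which reads the statement and the certificate.

When a token has finished, its output $\chi$ determines a public *hint* $\xi\in\{-1,1\}$ as follows.

- If $\chi=-1$, then $\xi=\omega$.
- If $\chi=0$, then $\xi$ is uniform.
- If $\chi=1$, nature chooses secretly between two options. It may *lie*, and then $\xi=-\omega$. Or it may *arm a shot*, and then $\xi$ is uniform.

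An armed shot reads the following delay. It survives each letter with probability $\beta_0$ after *close*, and with probability $\beta_1$ after *prove*. If it is alive at the end, it gives the verdict $-1$ with probability $\kappa$. The length test is resolved first.

Whatever nature chooses,
$$\mathbb E\big[\omega\xi-\mathbf 1\{\text{armed}\}\mid\chi,\ \text{nature's choice}\big]=-\chi.\tag{5}$$

**Cuts.** Nature may publicly *cut* any block other than a first rung, which ends that block. A cut is a *foul* if a length test, token or shot that reads this block is still alive. A foul ends the examination with $Y=2$.

The examination has finitely many states. A state records the position in the rules, $\omega$, $b$, the mark, the counter, at most two length tests, at most two tokens and one shot. All chance probabilities are rational.

The agent observes only announcements, dictated bits, hints, cuts and the end of the examination. Where a choice of nature exists only in some hidden states, the other states get a dummy choice, so timing reveals nothing. The agent's actions and observations form the *public history*.

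## 6 Average reward and Blackwell optimality

We show that some policy scores almost 0 in the examination, while every rational or finite-state policy scores measurably less. We then amplify this gap.

### 6.1 A good policy

**Proposition 6.1.** *There is a deterministic policy, computable from the halting problem, with $\mathbb EY\ge-4\rho$ against every behaviour of nature.*

*Proof.* The agent plays as follows.

- It gives the $k$-th rung of each ladder length $k$.
- If a question is opened after the $n$-th rung, it gives the dictation length $n$. Let $x$ be the reverse of the dictated word, padded to length $n$ if the dictation was cut. It answers $b=\varphi(x)$ if this is defined, and $b=0$ otherwise.
- On hearing "state" after the $T$-th rung, it writes $x$, annotated as in Lemma 5.2(b) for length $T$.
- After "prove", it writes the corresponding certificate and a delay of length $T$. After "close", it writes a delay of length $n$.

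A cut does not change the intended length or content of later blocks.

Give a hint, and the token that produces it, the weight $h=\beta_0^n$ for a question and $h=\beta_1^T$ for a proof. Let $C$ be the sum of $h\xi$ over the hints so far, and put $K=5/\rho$. At the end, the agent guesses the sign of $C$ if $|C|\ge K$, and guesses 0 otherwise.

In the analysis we reveal the hidden coins one at a time, and freeze all processes when the examination ends.

*First step: length tests.* Give a running length test the value 0 if it is dead. If it is alive, give it its sign times $\rho$ times its probability of surviving the remaining intended letters. Once it is resolved, its value is the verdict it gave, or 0 if it gave none.

The intended lengths are equal and are fixed when the test starts. A cut that is not a foul does not change the value. So the value is a martingale with initial mean 0. After the start, its absolute value is also a martingale, with initial mean $\rho\beta^{2\ell}$, where $\ell$ is the intended length.

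At any time at most one test has given a verdict, and at most two are running, each with absolute value at most $\rho$. Let $v_L$ be the verdict if it comes from a length test, and 0 otherwise. Summing the martingales and letting time tend to infinity gives
$$\mathbb Ev_L\ge-2\rho,\qquad \rho\,\mathbb E\sum_{\text{tokens}}h^2\le1+2\rho\le2.\tag{6}$$
The second inequality uses that each token belongs to its own length test, for which $\beta^{2\ell}=h^2$.

*Second step: tokens.* Give a running token the value $-h$ times the conditional expectation of its output, assuming that its input is completed as intended. By Lemma 5.3(b), this is well defined although nature chooses the dictated bits. After its hint, give the token the value $h(\omega\xi-\mathbf 1\{\text{armed}\})$.

By Lemmas 5.2(b) and 5.3(b) and equation (5), this value is a martingale that starts at 0. Cuts that are not fouls again have no effect on it. It is bounded by $2h$, and the values of different tokens never change at the same time. Hence their sum $D_t$ is a martingale with
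$$\mathbb ED_t^2\le4\,\mathbb E\sum h^2\le8/\rho.$$
By Doob's inequality, the event $E=\{\sup_t|D_t|\ge4/\rho\}$ has probability at most $\rho/2$.

Let $B$ be the total weight of the hints at which a shot was armed. At most two tokens are running at any time, so outside $E$ we always have
$$|\omega C-B|<4/\rho+2\le K.$$
Therefore, outside $E$, the guess is never wrong, and it is right whenever $B\ge2K$.

*Third step: shots.* An armed shot gives a verdict with conditional probability at most $\kappa h$. Let $E'$ be the event that a shot gives a verdict while $B<2K$, where $B$ includes that shot's own weight. Then $\Pr(E')\le2K\kappa=\rho$.

Outside $E\cup E'$, a verdict $-1$ from a shot is compensated by a correct guess. Hence in all cases
$$Y\ge v_L-2\cdot\mathbf 1_E-\mathbf 1_{E'}.$$
Taking expectations and using (6) gives $\mathbb EY\ge-4\rho$. □

### 6.2 Effective policies

**Proposition 6.2.** *Against every rational or finite-state policy, nature can ensure that the examination ends almost surely and that $\mathbb EY\le-12\rho$.*

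Fix such a policy for the rest of this subsection.

#### 6.2.1 Accounting

Nature always observes the following conventions.

1. It cuts the $i$-th block of the examination if that block reaches length $i+1000$.
2. When a token finishes, nature computes from its input the probabilities $q_+$ and $q_-$ of the outputs $+1$ and $-1$. By (1) and Lemma 5.3, $q_+\ge q_-$. If the output is $+1$, nature lies with probability $q_-/q_+$ and arms a shot otherwise.
3. All its other choices are deterministic functions of the public history.

It is convenient to study the *continued play*, in which fouls and the verdicts $\pm1$ are ignored. The continued play ends only when nature stops.

Each completed length test has probabilities $p^\pm$ given by (3). To a delay of length $\ell$ and rate $\beta$ we assign
$$p^+=0,\qquad p^-=\kappa\beta^\ell(q_+-q_-).$$
In either case, call $p^--p^+\ge0$ the *gain* and $p^-+p^+$ the *hazard*. The *waste* of a length test is the term $\rho w_1$ in (4).

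Let $G$, $\Lambda$ and $W$ be the total gain, hazard and waste. They are functions of the public history, and (4) gives
$$\Lambda\le G/c+W.\tag{7}$$

**Lemma 6.3.** *In the continued play the hints are uniform coin tosses. Suppose that nature stops almost surely, and does so at the latest when it is at the menu with $\Lambda\ge1/2$. Then, in the actual examination, $\mathbb EY\le-\mathbb EG/4+\rho$.*

*Proof.* Before its hint, the coins of a token have no influence on the public history. By convention 2, for each sign $s$,
$$\Pr(\omega\xi=s,\ \text{armed})=\frac{q_+-q_-}2,\qquad \Pr(\omega\xi=s,\ \text{not armed})=\frac{1-q_++q_-}2.$$
So the hint is uniform, and it is independent of $\omega$ and of whether a shot is armed.

It follows by induction that the public history is independent of $\omega$. Given the public history and $\omega$, the length tests and delays produce their verdicts independently, with the probabilities $p^\pm$.

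Ignore fouls for the moment, and end the play at its first verdict. The guess is independent of $\omega$, so $\mathbb E[\omega g]=0$. Between two visits to the menu, $\Lambda$ grows by at most $2\rho$, so $\Lambda\le3/4$ throughout. Listing the length tests and delays in order of completion, we get
$$\mathbb Ev=-\mathbb E\sum_i(p_i^--p_i^+)\prod_{j<i}(1-p_j^--p_j^+)\le-\mathbb EG/4.$$

It remains to account for fouls. At most two tests, tokens or shots read any block. Each survives 20 consecutive letters with probability at most $1/2$. So the probability of a foul is at most
$$\sum_{i\ge1}2\cdot2^{-\lfloor(i+1000)/20\rfloor}<\rho/4.$$
A foul changes the score by at most 4. □

By Lemma 6.3, it suffices for Proposition 6.2 to achieve
$$\mathbb EG\ge c/40,\tag{8}$$
because $-c/160+\rho<-12\rho$. From here on, all probabilities refer to the continued play.

#### 6.2.2 Ladders

Fix a public history at the menu. Put $w(\ell)=\beta^{2\ell}$, where $\beta$ is the current rate. Let $\Pr_k$ and $\mathbb E_k$ be conditional on this history and on a ladder whose first $k-1$ rungs had lengths $1,\dots,k-1$, each followed by "next".

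Call rung $k$ *reliable* if its length $\ell_k$ satisfies
$$\mathbb E_k\big[\mathbf 1\{\ell_k\ne k\}\max(w(\ell_k),w(k))\big]\le w(k)/4.$$
Rung 1 is reliable. A reliable rung satisfies
$$\Pr\nolimits_k(\ell_k=k)\ge3/4,\qquad \mathbb E_kw(\ell_k)\le\tfrac54w(k).\tag{9}$$
In particular, $\Pr_k$ is well defined up to and including the first unreliable rung.

An *attempt with target $m$* is the following way of playing one ladder.

- If rungs $1,\dots,m$ are all reliable, nature aims at rung $m$, with a mark to be specified later.
- Otherwise, let $k+1$ be the first unreliable rung. Nature aims at rung $k$ and marks it *bet*.

In both cases nature returns to the menu if a rung before the one it aims at has the wrong length.

**Lemma 6.4.** *In an attempt with target $m$, the marked rung is reached and has the right length with probability at least $(3/4)^m$. If the mark is a bet, the expected waste is at most $7/c$ times the expected gain.*

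*Proof.* The first claim follows from (9). For the second, condition on reaching rung $k$. By (9), the expected waste is
$$\rho\,\mathbb E_kw(\ell_k+1)\le\tfrac54\rho\,w(k+1).$$
With probability at least $3/4$ we have $\ell_k=k$. The agent does not see the mark, so $\ell_{k+1}$ then has the law $\Pr_{k+1}$. Since rung $k+1$ is unreliable, Lemma 5.4 gives an expected gain of at least
$$\tfrac34\cdot c\rho\,w(k+1)/4.$$
The ratio of the two bounds is $20/(3c)$. □

If the marked rung has the right length and its mark is *bet* or *prove*, then by (3) the hazard grows by at least $\rho w(m)/6$. So repeated attempts with a fixed target almost surely either use a mark *open* or *close*, or bring $\Lambda$ to $1/2$. This shows that all nature policies below stop almost surely.

#### 6.2.3 Finite-state policies

Suppose that the policy has $N$ nodes. All rungs after the first present the same observations to the agent, and rung $k$ is never cut at length $k$ or earlier.

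If rung $k\ge2$ is reliable, then from some node the controller writes a rung of length exactly $k$ with probability at least $3/4$. A node can do this for only one $k$. So one of the rungs $2,\dots,N+2$ is unreliable, after any history.

Nature repeats attempts with target $N+2$, which are all bets, until $\Lambda\ge1/2$. By (7) and Lemma 6.4,
$$1/2\le\mathbb E\Lambda\le8\,\mathbb EG/c.$$
This gives (8).

#### 6.2.4 Rational policies

Take integers $n>e\ge0$ and put $J=2^{n-e-1}$. Let $x_1,\dots,x_J$ be the words of length $n$ with prefix $0^e1$, in lexicographic order.

Assume for now that every $\varphi(x_j)$ is defined. Let $T_j$ be the least $T\ge t(x_j)$ with
$$\kappa\lambda^{n+T+1}\ge c\rho\beta_1^T.\tag{10}$$
It exists because $\beta_1<\lambda$.

Nature stops as soon as it is at the menu and either $\Lambda\ge1/2$ or $J$ questions have been closed. Until then it does the following for $j=1,\dots,J$.

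1. It makes attempts with target $n$ and mark *open* until a question is opened. It dictates the reverse of $x_j$, followed by zeros if the agent goes on.
2. Call the question *missed* if the marked rung had length $n$ and the answer differs from $\varphi(x_j)$. If the question is not missed, nature starts a ladder and marks the first rung *close*.
3. If the question is missed, nature makes attempts with target $T=T_j$ until it is closed. When all rungs up to $T$ are reliable, nature computes the $\Pr_T$-probability that rung $T$ has length $T$ and the following statement spells $x_j$. It uses the mark *prove* if this probability is at least $1/4$, and *close* otherwise.

The probability in step 3 does not depend on the mark, because the agent learns the mark only after its statement.

Let $Q$ be the expected number of opened questions, and $F$ the expected number of missed questions.

**Lemma 6.5.** *There is an $e$ such that, for every $n>e$, all $\varphi(x_j)$ are defined and $F\ge\frac38Q-\frac12$.*

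*Proof.* We define $\psi(e,y)$ by an algorithm. It sets $n=e+1+|y|$ and finds $j$ with $x_j=0^e1y$. It then runs the machine for $\varphi$ on $x_1,\dots,x_{j-1}$, to obtain their values and $T_1,\dots,T_{j-1}$.

These data determine nature's behaviour up to the $j$-th answer. The policy is rational, blocks have computably bounded length, and hints are uniform. So all of nature's tests are finite calculations with rationals, and the probability of each public history up to that answer can be computed exactly.

Let $u_b$ be the probability that question $j$ is opened at a rung of length $n$ and answered by $b$. Almost surely, nature stops or the $j$-th answer is given after finitely many turns. The algorithm enumerates histories until those on which one of these events has happened have total probability at least $1-1/J$. This yields numbers $\hat u_b\le u_b$ with
$$\hat u_0+\hat u_1\ge u_0+u_1-1/J.$$
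The algorithm outputs a bit $b$ for which $\hat u_b$ is smallest.

By the recursion theorem, there is an $e$ with $\varphi_e=\psi(e,\cdot)$. Induction on $j$ shows that every $\varphi(x_j)$ is defined.

Question $j$ is then missed with probability at least $(u_0+u_1)/2-1/(2J)$. By (9), $u_0+u_1$ is at least $3/4$ times the probability that question $j$ is opened. Summing over $j$ proves the claim. □

Fix this $e$. By (2), we can choose a multiple $n>e$ of 20 so large that $z=\rho\beta_0^{2n}$ satisfies
$$zJ\ge1,\qquad \frac{\kappa}{20}\,\beta_0^n\,12^{-n/10}\ge cz.\tag{11}$$

*Proofs cause little waste.* Condition on reaching a rung marked *prove*. By (9), the expected waste is at most $\frac54\rho\beta_1^{2T}$.

With probability at least $1/4$, the rung has length $T$ and the statement spells $x_j$. On this event there are two cases.

- If the certificate or the delay has a length other than $T$, the length test gains at least $c\rho\beta_1^{2T}$ by Lemma 5.4.
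- Otherwise $f_b\ge1$ by Lemma 5.2(c). By (1) and (10), the delay then gains at least $\kappa\beta_1^T\lambda^{n+T+1}\ge c\rho\beta_1^{2T}$.

So the expected waste is at most $5/c$ times the expected gain. Bets are covered by Lemma 6.4. By (9), a mark *open* has expected waste at most $\frac54z$. Hence
$$\mathbb EW\le7\,\mathbb EG/c+\tfrac54zQ.\tag{12}$$

*Missed questions give gain.* Condition on reaching a rung marked *close* in step 3. By (9) and the choice of the mark, the statement differs from $x_j$ with probability at least $3/4-1/4=1/2$. On this event there are again two cases.

- If one of the four blocks of the question's length test has a length other than $n$, that test gains at least $cz$, since its first block has length $n$.
- Otherwise the dictation was the reverse of $x_j$. The delay then gains at least $cz$ by Lemma 5.3(a) and (11).

Every missed question reaches such a rung, except possibly one that is interrupted when nature stops. Therefore
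$$\mathbb EG\ge\tfrac12cz(F-1).$$
Together with Lemma 6.5, this gives
$$zQ\le6\,\mathbb EG/c+4z.\tag{13}$$

*Combining the estimates.* From (7), (12) and (13),
$$\mathbb E\Lambda\le16\,\mathbb EG/c+5z.$$
When nature stops, either $\Lambda\ge1/2$ or $J$ questions have been opened. Since $zJ\ge1$,
$$1\le2\,\mathbb E\Lambda+zQ\le38\,\mathbb EG/c+14z.$$
As $14z\le14\rho<1/20$, we obtain (8). This completes the proof of Proposition 6.2. □

### 6.3 Proving the theorem

*Proof of Theorem 5.1.* Choose $M$ with $e^{-2M\rho^2}\le\varepsilon/2$. We add two absorbing states, *good* and *bad*. The reward is 0 in *bad* and 1 everywhere else.

In the first turn, nature chooses between two options.

- *Exit* leads to *bad* with probability $\varepsilon$, and to *good* otherwise.
- *Play* starts $M$ successive examinations, each with a fresh secret. An examination that ends with score $Y$ is recorded as a failure with probability $(2-Y)/4$. After the last one, the state becomes *bad* if there were at least $(\frac12+2\rho)M$ failures, and *good* otherwise.

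We implement each turn as follows. The agent's action $a$ in state $s$ leads to an intermediate state $(s,a)$. This state repeats with probability exactly $1-\varepsilon$. It moves to $(s,a,o)$, for each option $o$ of nature, with a probability in $[0,\varepsilon]$. From $(s,a,o)$, chance moves with fixed rational probabilities.

All intermediate states show the same observation and ignore the agent's action. This is a finite sa-rectangular interval RPOMDP of width at most $\varepsilon$. The waiting times are geometric, and neither player affects them.

*(a)* Let $\pi^*$ ignore the waiting steps and use Proposition 6.1 in each examination. Given the past, each examination ends in a failure with probability at most $\frac12+\rho$. By the Azuma–Hoeffding inequality, *play* leads to *bad* with probability at most $\varepsilon/2$.

Let $\tau$ be the time at which the first turn ends. For every $\theta$ and $t$, we get
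$$\mathbb E_{\pi^*,\theta}[r_t]\ge1-\varepsilon\Pr(\tau\le t).$$
By choosing *exit*, nature holds every agent policy to exactly this amount, at all times $t$ simultaneously. So $\pi^*$ is discount optimal for every $\gamma$ and is average optimal, with average reward $1-\varepsilon$.

*(b)* Nature chooses *play* and ignores the waiting steps. We may then regard the waiting times as private randomness of the agent. This turns $\pi$ into a policy $\bar\pi$ for the game in turns.

If $\pi$ is finite-state, so is $\bar\pi$. If $\pi$ is computable, so is $\bar\pi$, because $\bar\pi[h]$ is a sum of values of $\pi[\cdot]$ with geometric weights and computably small tails. In the computable case, use Lemma 4.2 to replace $\bar\pi$ by a rational policy. This changes the probability of reaching *bad* by at most $\varepsilon/2$.

After any public history, the continuation of a rational policy is rational. The continuation of a finite-state policy is finite-state. So nature can apply Proposition 6.2 at the start of each examination. Every examination then ends almost surely, and fails with conditional probability at least $\frac12+3\rho$.

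By the Azuma–Hoeffding inequality, *bad* is reached with probability at least $1-\varepsilon/2$. For the original policy $\pi$, this probability is at least $1-\varepsilon$. Since *bad* is absorbing, $\mathbb E_{\pi,\theta}[r_t]$ decreases to a limit that is at most $\varepsilon$. Both quantities in (b) equal this limit. □

## 7 Discussion

Van Duijl [1] proposes to obtain unrestricted optimality results from assumptions on the uncertainty set. Our set is sa-rectangular, compact, polyhedral and therefore definable, and its width is arbitrarily small. Both the agent and nature have optimal policies. So these assumptions, even together with the existence of a saddle point, do not yield an effective near-optimal policy. For every memory bound, the optimal mixed FSC of [1] guarantees at most $\varepsilon$ in our model.

Nature's moves in the construction are finite choices. The result therefore also holds for finite stochastic safety games in which the opponent is perfectly informed.

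The proof uses three features that we have not removed.

- The uncertainty is dynamic, and the nature policies of Section 6.2 depend on the history. We make no claim about static uncertainty.
- The intervals contain zero. It would be interesting to know whether the theorem survives when all models in $\mathcal U$ have the same transition graph.
- The agent receives informative observations, since the hints are what keep the game from ending too early. We make no claim about blind agents.

The model is also very large, and we have not tried to reduce its size.

## 8 Conclusion

POMDPs and compact sa-rectangular RMDPs both admit finite-state policies with near-optimal average reward. We have shown that this property is lost when partial observability is combined with dynamic interval uncertainty. A finite RPOMDP can have a deterministic Blackwell optimal policy that avoids failure with probability $1-\varepsilon$, while nature can make every computable policy fail with probability at least $1-\varepsilon$. General guarantees for implementable policies in this setting will need assumptions beyond rectangularity, compactness and definability.
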